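\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Quadratic Discriminant Analysis from Compressed Observations:\\ The Sample Cost of Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections allow Quadratic Discriminant Analysis (QDA) to be carried out without storing $p\times p$ matrices. We determine the price of this saving when the covariance matrices have no special structure. Consider two Gaussian populations with Kullback--Leibler divergence at least of order $p$, covariance eigenvalues in $[p^{-\alpha},1]$ and squared mean norms at most $p$. We study one-pass classifiers which compress each observation by an arbitrary, adaptively chosen map, keeping at most a fixed fraction (less than one) of the $(\alpha/2)p\log_2p$ bits needed to record it. Let $\alpha$ lie between a large constant and a small power of $p$. With $O(\alpha p^2\log p)$ bits of memory, perfect classification is possible from $p^{O(1)}$ observations, with an exponent free of $\alpha$. With any memory between $p^{1+\beta}$ and $p^{2-\beta}$ bits, for fixed $\beta\in(0,1/2)$, the required sample size is $p^{\Theta(\sqrt\alpha)}$. Thus, in this model, subquadratic memory costs superpolynomially many observations exactly when the condition number is superpolynomial. The upper bounds are attained by a recursive scheme which looks at a single one-dimensional projection of each training observation.
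\end{abstract}

\section{Introduction}

In a classification problem, one observes labeled pairs $(X,y)$ with $X\in\R^p$ and seeks a rule that predicts the label of a new vector. For Gaussian classes the best rule is QDA, whose cost is governed by matrices of order $p$. In the gene expression studies analyzed by \citet{deb}, $p$ exceeds $12000$, and one covariance matrix has more than $7\times10^7$ distinct entries.

Much of the literature on high-dimensional QDA reduces the number of parameters by assuming structure, such as sparsity \citep{lishao,jiang} or a spiked spectrum \citep{aoshima}. Random projections offer another route. One fits classifiers to low-dimensional images of the data and combines them \citep{cannings}, possibly after directing the projections towards promising features \citep{mukho}.

\citet{deb} average the QDA discriminants of a random projection ensemble (RPE), at a total cost of $o(p^2)$. They prove \emph{perfect classification}, meaning that the misclassification probability tends to zero, when the Kullback--Leibler (KL) divergence is at least of order $p$. Their theory requires each covariance matrix to be a multiple of the identity apart from a small number of spikes. Their stated aim is broader: to separate populations which differ substantially in any manner, at a cost below that of full QDA.

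This raises a question about all such methods. If no structure is assumed, can a method that never holds a $p\times p$ matrix classify perfectly, and how many observations does it need?

\subsection{Our Contributions}

We answer this question for one-pass classifiers with $s$ bits of memory which compress every observation to $b$ bits. The compression may be nonlinear and may depend on everything in memory. Let $\kappa=p^\alpha$ be the allowed condition number. Our restriction on compression is $b\le(1/2-\beta)p\log_2\kappa$ for a fixed $\beta>0$. It says that an observation cannot be written down in full, to the accuracy $\kappa^{-1/2}$ of the smallest allowed standard deviation. Under the assumptions of Section \ref{sec:setup}, which include $\alpha_0(\beta)\le\alpha\le p^{\beta/10}$ and a KL divergence at least of order $p$, we prove the following.
\begin{enumerate}[(i)]
\itemsep0em
\item With $O(p^2\log\kappa)$ bits, $p^{O(1)}$ observations give perfect classification (Theorem \ref{thm:full}). Compression alone therefore has only a polynomial cost.
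\item With $p^{1+\beta}$ bits, $p^{O(\sqrt\alpha)}$ observations suffice (Theorem \ref{thm:upper}).
\item With $p^{2-\beta}$ bits and $p^{c\sqrt\alpha}$ observations, where $c=c(\beta)>0$, every classifier is asymptotically no better than a coin toss on some pair whose Bayes risk is at most $e^{-p}$ (Theorem \ref{thm:lower}).
\end{enumerate}
Hence the sample cost of subquadratic memory is
\[
p^{\Theta(\sqrt\alpha)}=\exp\{\Theta(\sqrt{\log\kappa\,\log p})\}.
\]
As $\alpha\to\infty$, this exceeds every polynomial in $p$ and $\log\kappa$, but is smaller than every power of $\kappa$. The order of the exponent is the same throughout the range from nearly linear to nearly quadratic memory.

\vskip5pt
\noindent{\it Related work.}
Learning under joint limits on memory and communication was studied by \citet{shamir} and \citet{svw}, and \citet{raz} proved an exponential sample lower bound for learning parities with limited memory. For continuous problems, \citet{ssv} showed that noiseless Gaussian regression with subquadratic memory needs a superlinear number of samples at high accuracy. They also asked how the sample size must depend on the condition number. Later results are compared with ours at the end of Section \ref{sec:theory}.

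Our proofs borrow several ideas. That limited memory can hold only a few vectors orthogonal to a hidden subspace is the theme of \citet{dks} and \citet{mssv}. Nested time periods, in each of which such vectors must be found again, were used by \citet{blanchard} for feasibility problems with an adversarial oracle. Low-memory algorithms for spectra with several scales were studied by \citet{kelner}. Our algorithm combines recursive preconditioning, as in \citet{kamath}, with the randomly shifted rounding of \citet{sakszhou}, whose recursion also has a square root in its exponent. Exact linear algebra in small space is known (see, e.g., \citealp{liu}), and we prove the simple version that we need.

\subsection{Notations}
\begin{enumerate}
\itemsep-0.2em
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The order on symmetric matrices is $\preceq$, and $e_i$ is the $i$-th coordinate vector.
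\item For a subspace $V$, $\Pi_V$ is the orthogonal projection onto $V$, and $\dist(w,V)=\|w-\Pi_Vw\|$.
\item For a symmetric matrix or form $\Gamma$, we write $\Gamma(v,w)=v^\top\Gamma w$ and $\Gamma(w)=\Gamma(w,w)$.
\item The numbers $\beta\in(0,1/2)$ and $\nu>0$ are fixed. The dimension $p$ is assumed sufficiently large in terms of $\beta$ and $\nu$, and all estimates are uniform in the other parameters.
\end{enumerate}

\section{The Projection Approach for QDA with Limited Memory}

Let $P_k=N_p(\mu_k,\Sigma_k)$, $k=0,1$, be two populations with equal prior probabilities. The training observations $X_1,\ldots,X_n$ are independent, with $X_t\sim P_{t\bmod 2}$.

An \emph{$(n,s,b)$-classifier} keeps a state $M_t\in\{0,1\}^s$. It starts from a fixed $M_0$ and updates by
\begin{equation}\label{eq:model}
M_t=u_t\big(M_{t-1},\,f_{t,M_{t-1}}(X_t)\big),\qquad f_{t,M}:\R^p\to\{0,1\}^b .
\end{equation}
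A new observation $Z$ receives the label $f_{n+1,M_n}(Z)\in\{0,1\}$. The maps $u_t$ and $f_{t,M}$ are arbitrary measurable maps. They may depend on a random seed, independent of the data, which is not charged to memory. The misclassification probability is
\[
\Delta=\tfrac12\sum_{k=0,1}\Prob\big(f_{n+1,M_n}(Z)\ne k\mid Z\sim P_k\big),
\]
where the probability includes the training sample and the seed.

RPE-QDA with $B$ projections of dimension $d$ has the form \eqref{eq:model} when run in finite precision. It reads $Bd$ numbers from each observation and stores $O(Bd^2)$ running sums. The model also allows projections that are retargeted after each observation, arbitrary base classifiers, members trained in turn on fresh data, and quantized stochastic gradients.

\subsection{Recursively Targeted Projections}\label{sec:method}

Suppose that $\kappa^{-1}I\preceq\Sigma_k\preceq I$, and put $\Sigma=(\Sigma_0+\Sigma_1)/2$. Choose an integer $L\ge1$, and let $\rho$ be the least power of two with $\rho^L\ge\kappa$. We whiten $\Sigma$ in $L$ stages. Starting from $W_0=I$, define
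\begin{equation}\label{eq:rec}
H_j=W_{j-1}^\top(\Sigma+\rho^{-j}I)W_{j-1},\qquad W_j=W_{j-1}C_j\qquad(j=1,\ldots,L).
\end{equation}
Here $B_j$ is an entrywise rounding of $H_j$, and $C_j$ is a rounding of the inverse of the upper triangular Cholesky factor of $B_j$.

None of these matrices has to be stored. When an entry of $B_j$ is needed, we compute two columns of $W_{j-1}$ recursively, project fresh observations onto their sum and difference, and round the resulting covariance estimate. A random shift of the rounding grid makes repeated estimates of an entry agree exactly. After stage $L$, the classifier selects a small set of informative directions in the whitened coordinates and stores only those.

Each stage multiplies the number of requests by a power of $p$, and each request uses $\rho^2p^{O(1)}$ observations. The total is $p^{O(L)}\kappa^{2/L}$, which suggests $L\approx\sqrt\alpha$. The details are in Section \ref{app:upper}.

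\section{Theoretical Results}\label{sec:theory}

\subsection{Setup and Assumptions}\label{sec:setup}

Let $\kappa=p^\alpha$ with $1\le\alpha\le p^{\beta/10}$. We impose the following conditions on the populations.
\begin{enumerate}
\itemsep-0.2em
\item[(A1)] {\bf Means:} $\|\mu_k\|^2\le p$ for $k=0,1$.
\item[(A2)] {\bf Conditioning:} $\kappa^{-1}I\preceq\Sigma_k\preceq I$ for $k=0,1$.
\item[(A3)] {\bf Separability:} $\KL(P_0\|P_1)\ge\nu p$ and $\KL(P_1\|P_0)\ge\nu p$.
\end{enumerate}
Assumption (A3) is the separation condition of \citet{deb}. Assumption (A2) places no restriction on the eigenvectors, or on the arrangement of the eigenvalues within their range.

\begin{example}
Suppose that the eigenvalues lie between a positive constant and $O(p^{\alpha'})$ for some $\alpha'<1$, and that $\|\mu_k\|^2=O(p)$, as in the spiked models of \citet{deb}. After a common rescaling, (A1) and (A2) hold with $\alpha=1$.
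\end{example}

\begin{example}\label{ex:hard}
Let $p=p_1+p_2$. Take a $p_2\times p_1$ matrix $A$ and $p_2\times q$ matrices $G_1,\ldots,G_L$ with $qL\le p_2/2$. For a small $\theta>0$, put
\[
\Gamma_k^{(L+1)}=p^kI,\qquad\Gamma_k^{(j)}=G_jG_j^\top+\theta\,\Gamma_k^{(j+1)}\quad(j=L,\ldots,1).
\]
Let $P_k$ be the law of $X/4$, where
\begin{equation}\label{eq:hard}
X=(\xi,\;A\xi+\varepsilon Y+\sigma\zeta),\qquad Y\sim N(0,\Gamma_k^{(1)}),
\end{equation}
and $\xi\in\R^{p_1}$, $\zeta\in\R^{p_2}$ are standard Gaussian vectors, with $\xi,\zeta,Y$ independent. The populations share several layers of latent factors and differ only in the noise beneath them. Section \ref{app:lower} gives parameters for which (A1)--(A3) hold.
\end{example}

We first record what is possible with quadratic memory.

\begin{theorem}\label{thm:full}
There are an absolute constant $C$ and an $(n,s,b)$-classifier with
\[
n\le p^C,\qquad s\le Cp^2\log\kappa,\qquad b\le C\log\kappa,
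\]
such that $\Delta=O(p^{-\beta/24})$ uniformly over all pairs satisfying (A1)--(A3).
\end{theorem}

\subsection{Perfect Classification with Subquadratic Memory}

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and an $(n,s,b)$-classifier with
\[
n\le p^{C\sqrt\alpha},\qquad s\le p^{1+\beta},\qquad b\le C\log\kappa,
\]
such that $\Delta=O(p^{-\beta/24})$ uniformly over all pairs satisfying (A1)--(A3). It uses one rounded linear projection of each training observation.
\end{theorem}

The next theorem is our main result. It allows far more memory, and far more information from each observation, than Theorem \ref{thm:upper} uses.
\begin{enumerate}
\item[(A4)] {\bf Resources:} $s\le p^{2-\beta}$, $\;b\le(1/2-\beta)\,p\log_2\kappa$, and $\alpha\ge\alpha_0:=80(1+20/\beta)^2/\beta$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Assume (A4), and let $n\le p^{c\sqrt\alpha}$ with $c=\beta^{3/2}/200$. For every $(n,s,b)$-classifier, there is a pair of zero-mean Gaussian populations which satisfies (A1)--(A3), has Bayes risk at most $e^{-p}$, and for which
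\[
\Delta\ge\tfrac12-o(1)\qquad\text{as }p\to\infty .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume (A4), and also $s\ge p^{1+\beta}$ and $b\ge C\log\kappa$, with $C$ as in Theorem \ref{thm:upper}. Let $n^*$ be the least $n$ for which some $(n,s,b)$-classifier has $\Delta\le1/4$ on every pair satisfying (A1)--(A3). Then
\[
c\sqrt{\log\kappa\,\log p}\;\le\;\log n^*\;\le\;C\sqrt{\log\kappa\,\log p}.
\]
In particular, $n^*$ is polynomial in $p$ if and only if $\alpha$ is bounded.
\end{corollary}

The corollary is immediate from Theorems \ref{thm:upper} and \ref{thm:lower}, since $\sqrt\alpha\log p=\sqrt{\log\kappa\log p}$.

\begin{remark}
The obstacle lies in finding a good rule, not in storing one: the rule in Theorem \ref{thm:upper} occupies at most $p^{1+\beta}$ bits. In Example \ref{ex:hard}, a classifier sees one layer only along directions nearly orthogonal to all the stronger layers. Its memory holds few such directions, so it must keep finding new ones. The delays multiply across the layers.
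\end{remark}

\begin{remark}
Theorem \ref{thm:lower} covers RPE-QDA, with any data-driven choice of projections, whenever the numbers that it reads and stores obey (A4). It does not cover a method that can copy a whole observation at full precision. Nor does it conflict with the theorems of \citet{deb}, which concern spiked spectra with small $\alpha$.
\end{remark}

\noindent{\bf A comparison with existing literature.}
For noiseless Gaussian regression to accuracy $\epsilon$, \citet{openai} improved the bound of \citet{ssv} by showing that $o(p^2)$ bits force $\Omega(p\log(1/\epsilon))$ samples. \citet{dks} proved quadratic memory bounds for linear prediction from streams of length of order $p$. For testing a two-component Gaussian mixture, \citet{tradeoffs} gives the bound $s=\Omega(p^{5/2}/n^{5/4})$. These results allow unrestricted access to each observation, so ours does not imply them. The sample sizes they exclude are bounded by a fixed polynomial in the dimension and the number of digits. Theorem \ref{thm:lower} excludes every such polynomial when $\alpha\to\infty$, for independent Gaussian data, and Theorem \ref{thm:upper} matches the order of its exponent. We know of no earlier result of this kind for discriminant analysis. A lower bound that ignores memory, such as an ordinary statistical query bound, cannot yield it, because of Theorem \ref{thm:full}.

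\section{Discussion}

For unstructured Gaussian populations and compressed observations, we have determined the order of the logarithm of the sample size needed with subquadratic memory. Adaptive projections can replace the covariance matrix at polynomial cost for every polynomial condition number. No method in our model can do so beyond that range. The results are asymptotic, the constants are not optimized, and we make no claim about performance at moderate $p$.

The main open question is whether Theorem \ref{thm:lower} holds without a restriction on $b$. A classifier could then store a few raw observations and remove the strong factors from them later, which our reduction to projections does not handle. It would also be of interest to find the exact exponent for small $\alpha$, and to treat several passes over one sample.

\section{Appendix}

\subsection{Proof of Theorems \ref{thm:full} and \ref{thm:upper}}\label{app:upper}

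We take $L=\lceil\alpha\rceil$ for Theorem \ref{thm:full} and $L=\lceil\sqrt\alpha\rceil$ for Theorem \ref{thm:upper}. In both cases $\rho\le2\kappa^{1/L}$ and $L\log(p\rho)=O(\log\kappa)$.

For a grid width $h$ and an offset $\omega\in[0,1)$, the \emph{shifted rounding} of $x$ is $h\lfloor x/h+\omega\rfloor$. It differs from $x$ by at most $h$. Offsets are independent and uniform on a dyadic grid with spacing of order $p^{-5}$.

Let $h$ be the largest power of two not exceeding $1/(20p\rho)$. In \eqref{eq:rec}, let $B_j$ be the shifted rounding of $H_j$, with one new offset for each $j$. Let $C_j^\circ$ be the upper triangular matrix with positive diagonal such that $C_j^{\circ\top}B_jC_j^\circ=I$. Obtain $C_j$ by rounding its entries down to multiples of $h$.

\begin{lemma}\label{lm:white}
For $0\le j\le L$, we have $\frac12I\preceq W_j^\top(\Sigma+\rho^{-j}I)W_j\preceq2I$.
\end{lemma}
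\begin{proof}
This holds for $j=0$. If it holds for $j-1$, the eigenvalues of $H_j$ lie in $[1/(2\rho),2]$. Since $\|B_j-H_j\|\le ph\le1/(20\rho)$, we get $0.9H_j\preceq B_j\preceq1.1H_j$. Also $\|C_j-C_j^\circ\|\le1/20$. The singular values of $H_j^{1/2}C_j$ therefore lie between $1.1^{-1/2}-\sqrt2/20$ and $0.9^{-1/2}+\sqrt2/20$. Their squares lie in $[1/2,2]$.
\end{proof}

Put $W=W_L$, $S_k=W^\top\Sigma_kW$ and $m_k=W^\top\mu_k$. Since $\Sigma\preceq\Sigma+\rho^{-L}I\preceq2\Sigma$, Lemma \ref{lm:white} gives
\begin{equation}\label{eq:S}
S_k\preceq4I,\qquad S_0+S_1\succeq\tfrac12I .
\end{equation}
Let $\widehat S_k$ and $\widehat m_k$ be shifted roundings of $S_k$ and $m_k$, with a new offset. Their grid width $h_*$ is the largest power of two not exceeding $p^{-3}$. Thus $\|\widehat S_k-S_k\|_F\le p^{-2}$ and $\|\widehat m_k-m_k\|\le p^{-2}$. So far, all objects depend only on the populations and the offsets.

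\begin{lemma}\label{lm:det}
Let an integer matrix of order at most $p$ have entries of size $\kappa^{O(1)}$. Its determinant can be computed with $O(p\log\kappa)$ bits of memory and at most $p^6$ requests for entries.
\end{lemma}
\begin{proof}
By Hadamard's inequality, the determinant has $O(p\log\kappa)$ bits. It is thus determined by its residues modulo at most $p^2$ primes in $(p,p^3]$, whose product has $O(p\log\kappa)$ bits. Modulo one such prime, compute the traces of the first $p$ powers of the matrix by repeatedly multiplying each $e_i$ by it. This takes at most $p^4$ requests and $O(p\log p)$ bits. Newton's identities, which require division only by integers up to $p$, give the determinant modulo the prime. Combine the residues one at a time by the Chinese remainder theorem.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:full} and \ref{thm:upper}]
{\bf Step 1: the decision rule.}
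Let $\eta$ be the power of two in $[p^{-\beta/8},2p^{-\beta/8})$, and put $e=\widehat m_1-\widehat m_0$. The rule uses the first of the following cases that applies.

\emph{Case 1: $\|e\|^2\ge1/\eta$.} Classify by the sign of $e^\top\{W^\top Z-(\widehat m_0+\widehat m_1)/2\}$. Its means under the two classes are $\pm(1+o(1))\|e\|^2/2$, and its variance is at most $4\|e\|^2$. By Chebyshev's inequality, the error is $O(\eta)$.

\emph{Case 2: $\widehat S_k-\eta I$ is not positive definite for some $k$.} Let $D_l$ be its leading principal minors, with $D_0=1$, and take the first $l$ with $D_l\le0$. The cofactors of the last row of the leading $l\times l$ block, padded with zeros, form a vector $v$ with
\[
v_l=D_{l-1}>0,\qquad v^\top(\widehat S_k-\eta I)v=D_lD_{l-1}\le0 .
\]
Divide $v$ by its largest absolute coordinate and round to multiples of $h_*$. The new $v$ satisfies $S_k(v)\le2\eta\|v\|^2$, and hence $S_{1-k}(v)\ge\|v\|^2/4$ by \eqref{eq:S}. Assign $Z$ to class $k$ exactly when $|v^\top(W^\top Z-\widehat m_k)|\le\eta^{1/3}\|v\|$. The error is $O(\eta^{1/3})$ under class $k$ by Chebyshev's inequality. It is also $O(\eta^{1/3})$ under the other class, by the bound on a Gaussian density.

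\emph{Case 3: neither case applies.} Then $S_k\succeq(\eta/2)I$ for both $k$, and $\|m_1-m_0\|^2\le2/\eta$. With $D=S_1-S_0$, the sum of the two KL divergences is
\[
\tfrac12\tr(DS_0^{-1}DS_1^{-1})+\tfrac12(m_1-m_0)^\top(S_0^{-1}+S_1^{-1})(m_1-m_0)\le2\eta^{-2}\|D\|_F^2+4\eta^{-2}.
\]
By (A3), $\widehat D=\widehat S_1-\widehat S_0$ therefore satisfies $\|\widehat D\|_F^2\ge\nu\eta^2p/3$. Form $E$ by keeping the $\eta^{-4}$ rows of $\widehat D$ with the largest norms and setting the other rows to zero. Then $\|E\|\le5$ and
\[
T:=\|E\|_F^2=\tr(E\widehat D)\ge\nu\eta^{-2}/3 .
\]
Put $z=W^\top Z-\widehat m_0$. Under class $k$, the statistic $z^\top Ez$ has mean $\tr(E\widehat S_k)+O(1/\eta)$ and variance $O(T+1/\eta)$. Assigning $Z$ to class $1$ when $z^\top Ez>\tr(E\widehat S_0)+T/2$ gives error $O(1/T)=O(\eta^2)$.

In all three cases the error is $O(p^{-\beta/24})$. The rule is specified by $O(\eta^{-4})$ scalars and vectors of the form $Wv$.

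\vskip5pt
\noindent{\bf Step 2: answering a request for an entry.}
Call an entry $x$ \emph{safe} if $x/h+\omega$ is at distance at least $p^{-4}$ from the integers, where $h$ and $\omega$ are its grid width and offset. Each offset is independent of the entries it rounds. Hence all entries of the $H_j$, $S_k$ and $m_k$ are safe with probability $1-O(Lp^{-2})$. For a safe entry, every estimate within $hp^{-4}/2$ has the same shifted rounding as the true value.

Suppose that we hold the two relevant columns $w,w'$ of $W_{j-1}$ (or of $W$). By Lemma \ref{lm:white}, $\|w\|^2\le2\kappa$ and $\Sigma_k(w)\le4$, and likewise for $w'$. We estimate $\Sigma_k(w,w')$ by polarization, from the variances of the projections of fresh observations onto $w+w'$ and $w-w'$. Differences of consecutive observations from the same class remove the mean. The quantity $w^\top\mu_k$ is estimated by an average of projections onto $w$, and $\rho^{-j}w^\top w'$ is computed directly.

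By the Gaussian and chi-square tail bounds, $p^{16}\rho^2$ observations give the required accuracy with probability at least $1-e^{-p}$. This remains true when each projection is clipped at $\pm\kappa^3$ and rounded to accuracy $\kappa^{-20}$. Thus $b=O(\log\kappa)$ suffices.

\vskip5pt
\noindent{\bf Step 3: the recursion.}
Let $D_l$ now denote the leading principal minors of $B_j$. For $i\le l$, the $(i,l)$ entry of $C_j^\circ$ is the $(i,l)$ cofactor of the leading $l\times l$ block, divided by $\sqrt{D_lD_{l-1}}$. Apply Lemma \ref{lm:det} to the integer matrix $B_j/h$ and take an integer square root. This gives any entry of $C_j$ from at most $3p^6$ requests to $B_j$.

To compute $W_jv$, we compute $C_jv$ one entry of $C_j$ at a time and then apply $W_{j-1}$ recursively. Each request to $B_j$ makes two further applications of $W_{j-1}$. The total number $R_j$ of requests satisfies
\[
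R_0=0,\qquad R_j\le3p^8+(6p^8+1)R_{j-1},
\]
so $R_j\le p^{9j}$. All vectors are computed exactly, with $O(L\log(p\rho))=O(\log\kappa)$ bits per coordinate. Each level of the recursion thus needs $O(p\log\kappa)$ bits.

Step 1 makes $O(p^7)$ requests to $\widehat S_k$ and $\widehat m_k$, again using Lemma \ref{lm:det} for the minors. In Case 2, the cofactors are computed twice, first to find the largest and then to normalize, so they are never all held in memory. Altogether there are at most $p^{9L+9}$ requests. If all entries are safe, induction over the requests shows that all of them are answered correctly, except with probability $p^{9L+9}e^{-p}=o(p^{-1})$.

For Theorem \ref{thm:upper}, the sample size is at most $p^{9L+25}\rho^2\le p^{C\sqrt\alpha}$. The memory is $O((L+\eta^{-4})p\log\kappa)$, which is at most $p^{1+\beta}$.

For Theorem \ref{thm:full}, we estimate each entry once and store all the $B_j$, $\widehat S_k$ and $\widehat m_k$. Here $\rho\le2p$. This uses $O(Lp^2\cdot p^{18})\le p^C$ observations and $O(p^2\log\kappa)$ bits.
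\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use three standard facts.
\begin{enumerate}[(F1)]
\itemsep0em
\item A standard Gaussian matrix with at most $p$ rows and columns has norm at most $3\sqrt p$ with probability at least $1-e^{-p/2}$. A standard Gaussian vector of dimension at most $p$ has norm at most $2\sqrt p$ with at least the same probability.
\item Let $S$ be a standard Wishart matrix of order $v$ with $q\ge v$ degrees of freedom. The reciprocal of an $r\times r$ principal minor of $S^{-1}$ is distributed as a product of $r$ independent chi-square variables, each with at least $q-v+1$ degrees of freedom \citep[Section 3.2]{muirhead}.
\item (Bernstein's inequality.) If a function $\psi$ on $\R$ is the Fourier transform of a finite complex measure on $[-\Omega,\Omega]$, then $\sup|\psi'|\le\Omega\sup|\psi|$.
\end{enumerate}

\noindent{\bf The populations.} In Example \ref{ex:hard}, take
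\begin{gather*}
L=\lfloor\sqrt{\beta\alpha/80}\rfloor,\qquad p_2=\lfloor\beta p/10\rfloor,\qquad q=\lfloor p_2/(2L)\rfloor,\\
\theta=p^{-16L},\qquad\gamma=\theta^{L/2},\qquad\sigma=16\kappa^{-1/2},\qquad\varepsilon=\sigma/\gamma .
\end{gather*}
Also put $d=\lfloor p^{1-\beta/2}\rfloor$, $N=\lfloor p^{\beta/8}\rfloor$ and $L_0=\lfloor L/2\rfloor$. We have
\[
40\le20/\beta\le L\le p^{\beta/20},\qquad\gamma\ge\kappa^{-\beta/10},\qquad q\ge\beta p/(30L),\qquad n\le p^{\beta L/20}.
\]
Together with $N\ge p^{\beta/9}$ and $s\le p^{2-\beta}$, these give, for large $p$,
\begin{equation}\label{eq:par}
n+1\le N^{L_0}\le p^L,\qquad d<N^{L-L_0},\qquad64LNd\le q,\qquad(n+1)2^s\le\theta^{-dq/(64N)} .
\end{equation}
For the last inequality, note that the logarithm of its right side is at least of order $p^{2-5\beta/8}$.

Let $A$ have independent $N(0,1/p)$ entries, and let the $G_j$ be independent standard Gaussian matrices, independent of $A$. By (F1), the event
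\[
\mathcal E=\{\|A\|\le3\text{ and }\|G_j\|\le3\sqrt p\text{ for all }j\}
\]
has probability $1-o(1)$. On $\mathcal E$,
\begin{equation}\label{eq:Gam}
\theta^LI\preceq\Gamma_k^{(j)}\preceq10pI\qquad(1\le j\le L+1,\ k=0,1).
\end{equation}
The covariance of $\varepsilon Y+\sigma\zeta$ then lies between $\sigma^2I$ and $I/4$. The map $(\xi,z)\mapsto(\xi,A\xi+z)$ and its inverse have norms at most $4$. Hence $X/4$ satisfies (A1) and (A2).

The orthogonal complement of the ranges of the $G_j$ has dimension at least $p_2/2$. On it, $\varepsilon Y+\sigma\zeta$, which is a linear function of $X$, has covariance $(1+p^k)\sigma^2I$. Both KL divergences, and the Bhattacharyya distance, are therefore at least of order $p\log p$. This gives (A3) and Bayes risk at most $e^{-p}$.

We shall bound $\Delta$ on average over $(A,G_1,\ldots,G_L)$. By conditioning on its seed, we may assume that the classifier is deterministic. We absorb the factor $1/4$ into the maps $f_{t,M}$.

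\vskip5pt
\noindent{\bf From arbitrary compression to projections.}

\begin{lemma}\label{lm:proj}
With probability $1-o(1)$ over $A$, the following holds for every $t\le n+1$ and every state $M$. There are a subspace $V_{t,M}\subset\R^{p_2}$ of dimension at most $d$, and a Markov kernel $K_{t,M}$ from $V_{t,M}$ to $\{0,1\}^b$, both depending only on $A$, with the following property. If $X$ is given by \eqref{eq:hard} with $Y\sim N(0,\Gamma)$ for any $\Gamma\preceq10pI$, then the law of $f_{t,M}(X)$ is within total variation distance $2e^{-p/2}+12p\gamma$ of the law obtained by applying $K_{t,M}$ to $\Pi_{V_{t,M}}Y$.
\end{lemma}

\begin{proof}
Fix $f=f_{t,M}$, and let $\phi$ denote the standard Gaussian density in any dimension. For a message $a\in\{0,1\}^b$, define
\[
h_a(u,v)=\mathbf 1\{f(u,v)=a,\ \|v\|\le7\sqrt p\}\,\phi(u),\qquad\widehat h_a(\omega)=\int h_a(x)e^{-i\omega^\top x}dx .
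\]

\emph{There are few large frequencies.} Put $\chi=2^{-b/2}\sigma^{p_2}\gamma$ and $\mathcal L=\{\omega:\sum_a|\widehat h_a(\omega)|^2\ge\chi^2\}$. Write $h_a=k_a\phi$ on $\R^p$, so that $\sum_ak_a^2\le e^{51p}$ pointwise.

Take any finite set of frequencies at mutual distances at least $3\sqrt p$. The functions $e^{i\omega^\top x}$ have Gram matrix $e^{-\|\omega-\omega'\|^2/2}$ in $L^2(\phi)$. By comparison of volumes, its row sums are at most $1+\sum_{l\ge1}(2l+3)^pe^{-9l^2p/2}\le2$. Hence, over this set, $\sum_\omega|\widehat h_a(\omega)|^2\le2\|k_a\|^2_{L^2(\phi)}$. Summing over $a$ shows that $\mathcal L$ has a maximal $3\sqrt p$-separated subset $\mathcal N$ with
\begin{equation}\label{eq:list}
|\mathcal N|\le2e^{51p}\chi^{-2}\le2e^{51p}\kappa^{(1/2-9\beta/10)p+1}.
\end{equation}
The set $\mathcal N$ does not depend on $A$. The second inequality is where the bound on $b$ is used.

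\emph{The subspace.} Call $(\omega_1,\omega_2)\in\mathcal N\subset\R^{p_1}\times\R^{p_2}$ \emph{active} if $\|\omega_1+A^\top\omega_2\|\le12\sqrt p$. Put $\Omega=\gamma/\varepsilon\ge\kappa^{1/2-\beta/5}/16$. Start with $V=\{0\}$, go through the active points in a fixed order, and add $\omega_2$ to $V$ whenever $\dist(\omega_2,V)>\Omega$.

Consider a fixed sequence of $d$ points of $\mathcal N$ in which each $\omega_2$ is at distance more than $\Omega$ from the span of its predecessors. Given the images of the predecessors under $A^\top$, the vector $A^\top\omega_2$ is Gaussian with covariance at least $(\Omega^2/p)I$. The conditional probability that the point is active is thus at most
\[
(10p/\Omega)^{p_1}\le(160p)^p\kappa^{-(1/2-\beta/4)p}.
\]
Since $\kappa^{\beta/10}\ge p^8$, the product of this bound with \eqref{eq:list} is at most $e^{-p}$. So $\Prob(\dim V\ge d)\le e^{-pd}$. A union bound over the $(n+1)2^s$ maps costs $o(1)$. From now on, assume that $\dim V<d$ and $\|A\|\le3$.

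\emph{The message depends essentially on $\Pi_VY$.} For $z\in\R^{p_2}$, put
\[
g_a(z)=\Exp\int h_a(u,Au+z+\sigma\zeta)\,du
=(2\pi)^{-p_2}\int\widehat h_a(-A^\top\omega,\omega)\,e^{-\sigma^2\|\omega\|^2/2}e^{i\omega^\top z}d\omega .
\]
Then $g_a\ge0$ and $\sum_ag_a\le1$. Define $\widetilde g_a$ by restricting the last integral to those $\omega$ with $(-A^\top\omega,\omega)\in\mathcal L$. Outside $\mathcal L$, the Cauchy--Schwarz inequality gives $\sum_a|\widehat h_a|\le\sigma^{p_2}\gamma$. Therefore
\[
\sum_a|g_a(z)-\widetilde g_a(z)|\le\gamma\qquad\text{for all }z .
\]
If $(-A^\top\omega,\omega)\in\mathcal L$, it lies within $3\sqrt p$ of a point of $\mathcal N$, and this point is active because $\|A\|\le3$. Thus $\dist(\omega,V)\le\Omega+3\sqrt p\le2\Omega$.

For any complex numbers $c_a$ of modulus one, the function $\sum_ac_a\widetilde g_a$ is bounded by $1+\gamma$. Along any line orthogonal to $V$, its frequencies lie in $[-2\Omega,2\Omega]$. Applying (F3) and maximizing over the $c_a$, we get
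\begin{equation}\label{eq:bern}
\sum_a|g_a(\varepsilon y)-g_a(\varepsilon\Pi_Vy)|\le2\gamma+2\Omega(1+\gamma)\varepsilon\|y\|\le2\gamma+3\gamma\|y\|.
\end{equation}

On input $y\in V$, let $K$ output $a$ with probability $g_a(\varepsilon y)$, and give the remaining mass to a fixed message. Given $Y=y$, the true probability of message $a$ is at least $g_a(\varepsilon y)$. The total variation distance, given $Y=y$, is therefore at most $1-\sum_ag_a(\varepsilon y)$ plus the left side of \eqref{eq:bern}. The first term has expectation
\[
\Prob(\|A\xi+\varepsilon Y+\sigma\zeta\|>7\sqrt p)\le2e^{-p/2}
\]
by (F1). Finally, $\Exp\|Y\|\le\sqrt{10}\,p$.
\end{proof}

\noindent{\bf A simulation that ignores the class.}
By Lemma \ref{lm:proj}, it is enough at each time to know the covariance form of $Y$ on one subspace, with small relative error. We build $L$ \emph{responders} which supply this form without using $\Gamma_k^{(L+1)}$.

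Split the times $1,\ldots,n+1$ into consecutive blocks of length $N^{j-1}$, called \emph{$j$-sessions}. A $(j+1)$-session consists of at most $N$ $j$-sessions. By \eqref{eq:par}, there is only one $j$-session when $j>L_0$. Define
\[
d_j=d\quad(j\le L_0+1),\qquad d_{j+1}=\lfloor d_j/N\rfloor\quad(j>L_0),\qquad r_j=\lfloor d_j/N\rfloor .
\]
Again by \eqref{eq:par}, $r_L=0$.

Responder $j$ keeps subspaces $U\subset V\subset\R^{p_2}$ and a basis $w_1,\ldots,w_{\dim V}$ of $V$. All of these are cleared at the start of each $j$-session. Its \emph{current form} is the quadratic form on $V$ for which this basis is orthonormal. When it receives a vector already in $V$, nothing changes. Otherwise it adds the vector to $V$, calls the previous space $V_-$, and does the following.
\begin{enumerate}
\itemsep0em
\item While some $w\in V$ has $\dist(w,U)=1$ and $\|G_j^\top w\|^2\le\theta^{1/2}$: if $\dim U=r_j$, declare \emph{failure}; otherwise add $w$ to $U$ and send $w$ to responder $j+1$.
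\item Define $Q^\circ(w)=\|G_j^\top w\|^2+\theta Q'(\Pi_Uw)$ on $V$, where $Q'$ is the current form of responder $j+1$. The second term is zero if $U=\{0\}$.
\item Choose $w^\circ\in V$ with $Q^\circ(w^\circ)=1$ which is $Q^\circ$-orthogonal to $V_-$. Round its coordinates, in a Euclidean orthonormal basis determined by $V$, to the nearest multiples of $\theta$. Append the result to the basis.
\end{enumerate}
All choices are made by fixed Borel rules. Because sessions are nested, $U$ lies in the domain of $Q'$. Because $r_L=0$, responder $L$ sends nothing.

The simulated classifier runs as follows. At time $t$, in state $M$, it sends a basis of $V_{t,M}$ to responder $1$ and reads its current form $Q$. It draws a centered Gaussian vector in $V_{t,M}$ with covariance form $Q$, applies $K_{t,M}$ to obtain a message, and updates its state as in \eqref{eq:model}. At time $n+1$ it outputs the message as a label. After a failure it outputs $0$. Its random draws at each time use a fresh, independent seed.

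Responder $j$ sends at most $r_j$ vectors per $j$-session, so responder $j$ always has $\dim V\le d_j$. Most importantly, the simulation never uses the class of any observation.

We call a form $Q$ on $V$ \emph{$\tau$-accurate} for $\Gamma$ if $|\sqrt{Q(w)}-\sqrt{\Gamma(w)}|\le\tau\sqrt{\Gamma(w)}$ for all $w\in V$.

\begin{lemma}\label{lm:acc}
On $\mathcal E$ and before any failure, the current form of responder $j$ is $p^{1-3L}$-accurate for both $\Gamma_0^{(j)}$ and $\Gamma_1^{(j)}$. Moreover, every vector $w^\circ$ satisfies $\|w^\circ\|^2\le2\theta^{-L}$.
\end{lemma}
\begin{proof}
Set $\tau_{L+1}=0$, $\tau_j^\circ=\tau_{j+1}+7\sqrt p\,\theta^{1/4}$ and $\tau_j=p\tau_j^\circ$. Then $\tau_j\le p^{L+1}\theta^{1/4}=p^{1-3L}$. We prove $\tau_j$-accuracy by downward induction on $j$. Fix $k$, and write $\Gamma=\Gamma_k^{(j)}$ and $\Gamma'=\Gamma_k^{(j+1)}$.

After step 1, every $w\in V$ satisfies $\theta^{1/4}\dist(w,U)\le\|G_j^\top w\|$. By the induction hypothesis and \eqref{eq:Gam},
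\[
\big|\sqrt{\theta Q'(\Pi_Uw)}-\sqrt{\theta\Gamma'(w)}\big|
\le\tau_{j+1}\sqrt{\theta\Gamma'(w)}+2\sqrt{10p\theta}\,\dist(w,U)\le\tau_j^\circ\sqrt{\Gamma(w)} .
\]
This also holds for $j=L$, where $U=\{0\}$. Since $\Gamma(w)=\|G_j^\top w\|^2+\theta\Gamma'(w)$, the triangle inequality in $\R^2$ shows that $Q^\circ$ is $\tau_j^\circ$-accurate. Consequently,
\[
|Q^\circ(v,w)-\Gamma(v,w)|\le3\tau_j^\circ\sqrt{\Gamma(v)\Gamma(w)},\qquad\Gamma(w^\circ)\le4/3 .
\]
The second bound and \eqref{eq:Gam} give the claim on $\|w^\circ\|$.

Each new $w^\circ$ is $Q^\circ$-orthogonal to all earlier vectors of the session. So the $\Gamma$-Gram matrix of the unrounded vectors differs entrywise from $I$ by at most $4\tau_j^\circ$. Rounding moves each vector by at most $2p\theta\le\tau_j^\circ$ in the $\Gamma$-norm, which raises this bound to at most $7\tau_j^\circ$. The $\Gamma$-Gram matrix of the $w_i$ is therefore within $7d\tau_j^\circ\le\tau_j$ of $I$ in operator norm. Hence the $w_i$ form a basis, and the current form is $\tau_j$-accurate.
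\end{proof}

\begin{lemma}\label{lm:wish}
Let $V\subset\R^{p_2}$ be a fixed subspace of dimension at most $d$, and let $r\ge1$. Consider the event that $V$ contains $r$ vectors, each at distance $1$ from the span of its predecessors and each satisfying $\|G_j^\top w\|^2\le\theta^{1/2}$. Its probability is at most $\theta^{rq/16}$.
\end{lemma}
\begin{proof}
The restriction $S$ of $G_jG_j^\top$ to $V$ is standard Wishart with $q$ degrees of freedom. The $r$ vectors have Euclidean Gram determinant $1$. By Hadamard's inequality, the restriction of $S$ to their span has determinant at most $\theta^{r/2}$. By interlacing, the product of the $r$ smallest eigenvalues of $S$ is at most $\theta^{r/2}$ too.

The sum of the $r\times r$ principal minors of $S^{-1}$ is the $r$-th elementary symmetric function of its eigenvalues, so it is at least $\theta^{-r/2}$. One of these at most $d^r$ minors is therefore at least $(d\theta^{1/2})^{-r}$.

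Put $l=\lfloor q/5\rfloor\ge q/6$. For $v\ge q/2$, we have $\Exp(\chi^2_v)^{-l}=\prod_{i=1}^l(v-2i)^{-1}\le1$. Since $d\le q/2$, (F2) shows that each minor has $l$-th moment at most $1$. By Markov's inequality and $p^2\le\theta^{-1/8}$, the probability is at most
\[
d^r(d\theta^{1/2})^{rl}\le(p^2\theta^{1/2})^{rl}\le\theta^{3rl/8}\le\theta^{rq/16}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:fail}
Fix $A$ as in Lemma \ref{lm:proj}, and fix all seeds of the simulation. The probability over $G_1,\ldots,G_L$ that $\mathcal E$ holds and a failure occurs is at most $L\theta^{q/32}$.
\end{lemma}
\begin{proof}
Suppose that the first failure is declared by responder $j$, and condition on $G_1,\ldots,G_{j-1}$. At the start of a $j$-session, responders $1,\ldots,j$ are all cleared. The vectors that responder $j$ receives during the session are therefore determined by
\begin{enumerate}[(i)]
\itemsep0em
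\item the starting time and the state of the classifier at that time, and
\item the rounded coordinates of the basis vectors that responder $j$ has produced so far in the session.
\end{enumerate}
Indeed, given (i) and (ii), we can replay the classifier and responders $1,\ldots,j-1$ without knowing $G_j,\ldots,G_L$.

There are at most $(n+1)2^s$ possibilities for (i) when $j\le L_0$, and only one when $j>L_0$. By Lemma \ref{lm:acc}, each rounded coordinate takes at most $\theta^{-L}/2$ values. Since $\dim V\le d_j$, there are at most $\theta^{-Ld_j^2}$ possibilities for (ii). Thus the space $V$ at the moment of failure belongs to a finite family which does not depend on $G_j$.

At failure, $V$ contains $r=r_j+1>d_j/N$ vectors as in Lemma \ref{lm:wish}. By \eqref{eq:par},
\[
Ld_j^2\le LNdr\le rq/64,\qquad\text{and}\qquad(n+1)2^s\le\theta^{-rq/64}\quad\text{if }j\le L_0 .
\]
The family therefore has at most $\theta^{-rq/32}$ members. By Lemma \ref{lm:wish} and a union bound, the probability of this failure is at most $\theta^{rq/32}\le\theta^{q/32}$. It remains to sum over $j$.
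\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $(A,G_1,\ldots,G_L)$ such that $\mathcal E$ and the conclusion of Lemma \ref{lm:proj} hold. Fix also the class of $Z$. We couple the real and simulated runs one step at a time.

Suppose that their histories agree up to time $t-1$, and that no failure occurs in answering $V=V_{t,M_{t-1}}$. The form $Q$ is then determined by the common history. By Lemma \ref{lm:acc}, it is $p^{1-3L}$-accurate for the covariance of $Y$, whichever class the current observation comes from. The two Gaussian laws on $V$ thus have KL divergence $O(dp^{2-6L})$. By Pinsker's inequality, their total variation distance is at most $p^{2-3L}$.

Together with Lemma \ref{lm:proj}, this lets us couple the two messages so that they differ with probability at most $2e^{-p/2}+12p\gamma+p^{2-3L}$. Over all steps, these probabilities add up to at most
\[
p^L\big(2e^{-p/2}+12p^{1-8L^2}+p^{2-3L}\big)=o(1).
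\]
The law of the simulated label does not depend on the class of $Z$, so its average error over the two classes is exactly $1/2$. It follows that
\[
\Delta\ge\tfrac12-o(1)-\Prob(\text{failure}\mid A,G_1,\ldots,G_L).
\]
Now average over the matrices, using Lemmas \ref{lm:proj} and \ref{lm:fail}, and then over the seed of the original classifier. This gives $\Exp(\Delta\mid\mathcal E)\ge1/2-o(1)$. Some choice of matrices in $\mathcal E$ therefore has $\Delta\ge1/2-o(1)$. Every choice in $\mathcal E$ satisfies (A1)--(A3) and has Bayes risk at most $e^{-p}$.
\end{proof}

\end{document}
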